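\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ph}{\mathbb{P}_h}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\ave}{ave}

\begin{document}
\title{The Efficient Sparse Method of Simulated Quantiles\\ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The sparse multivariate method of simulated quantiles (Sparse--MMSQ) of Bernardi et al.\ (2017) has the oracle properties in fixed dimension, with a variance that depends on the chosen quantiles and is inflated by simulation. This paper constructs a version that attains the Cram\'er--Rao bound of the model in which the zeros of the scale matrix are known, while the dimension $m$ diverges at any rate with $\log m=o(n)$. The result covers regular Gaussian scale mixtures, including Elliptical Stable distributions of every index in $(0,2)$, and needs no moments of the data. The non--zero entries need only be of the order $\sqrt{\log m/n}$ that is necessary for selecting them, and each row may contain of the order of $n/\log m$ of them. The limiting variance is given explicitly. The estimator uses projections on directions with at most three non--zero coordinates. Three is the smallest possible number: regular estimators built from pairs of coordinates, as in the original method, are inefficient at every parameter value with a non--zero off--diagonal entry.
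\end{abstract}

\section{Introduction}

Many heavy--tailed multivariate models are easy to simulate and hard to fit by maximum likelihood. The Elliptical Stable distribution (ESD) is a standard example, with infinite variance and, in general, no closed--form density. Simulated moments (McFadden, 1989) and indirect inference (Gouri\'eroux et al., 1993; Lombardi and Veredas, 2009) replace the likelihood by a comparison of observed and synthetic statistics. The method of simulated quantiles of Dominicy and Veredas (2013), applied to elliptical laws by Dominicy et al.\ (2013), compares quantiles, which exist whatever the tails.

Our starting point is Bernardi, Petrella and Stolfi (2017), henceforth BPS; see also Stolfi et al.\ (2018). They match the projectional quantiles of Kong and Mizera (2012) and apply the SCAD penalty of Fan and Li (2001) to the scale matrix. For fixed $m$, and penalty levels with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, their main theorems give a local minimiser that detects the zeros and is asymptotically normal. Its variance is $1+1/R$ times that of the best estimator based on the chosen quantiles, where $R$ counts the synthetic samples. The underlying limit theorem is stated for finite variances. This leaves open whether the oracle properties survive in high dimension, and whether matching quantiles can use all the information in the data.

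The literature on large sparse matrices treats parts of these questions. For Gaussian data, Chaudhuri et al.\ (2007) study maximum likelihood with known zeros in fixed dimension. Lam and Fan (2009) obtain rates and sparsistency for a local minimiser of the penalised likelihood when the total number of non--zero entries is smaller than $n$ by logarithmic factors. Ren et al.\ (2015) estimate an entry of a Gaussian precision matrix with the variance of the unrestricted model, if rows have $o(\sqrt n/\log m)$ non--zero entries. For heavy tails, Avella-Medina et al.\ (2018) and Goes et al.\ (2020) obtain optimal rates of convergence; Feng (2026) gives a recent account of the elliptical case. Efficient estimators of elliptical shape (Hallin et al., 2006) and efficient simulation--based estimators (Nickl and P\"otscher, 2010) are available in fixed dimension. We know of no earlier result that attains the information bound with known zeros for a heavy--tailed scale matrix when $m$ exceeds $n$.

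We prove such a result for an estimator computed by sorting, thresholding and linear algebra. The conditions on $\lambda_n$ are those of BPS together with $n\lambda_n^2\ge C_0\log m$, which is necessary up to the constant. Under them the estimator selects the true zeros and attains the oracle Cram\'er--Rao bound for the locations, the scale entries and the tail index (Theorem \ref{th:main}). The improvement over BPS is strict, since their directions involve at most two coordinates and no such directions can be efficient (Theorem \ref{th:pairs}).

In high dimension the coordinates of an observation reveal its latent scale (Diaconis and Freedman, 1984; El Karoui, 2009). We show that this information can be recovered linearly, by adding a third coordinate to each direction and averaging over that coordinate. The resulting estimates of all $m^2$ entries are then combined by generalised least squares, as in Anderson (1973). A variance inequality for Gaussian functionals (Lemma \ref{le:dec}) prevents their $m^2$ remainders from accumulating. We also borrow the polarisation device of Gnanadesikan and Kettenring (1972), the sample splitting of Schick (1986), and the principle that moment conditions spanning the score are efficient (Gallant and Long, 1997).

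Section \ref{sec:mmsq} introduces the model, the quantile statistics and the information bound. Section \ref{sec:sparse} gives the sparse estimator and its asymptotic theory. Section \ref{sec:ex} treats the ESD and the choice of directions, and Section \ref{sec:conc} concludes. Proofs are in Appendix \ref{app:proofs}, and the initial estimates are studied in Appendix \ref{app:init}.

\section{Multivariate method of simulated quantiles}\label{sec:mmsq}

\subsection{Model and projectional quantiles}

We observe independent copies $\mathbf y_1,\dots,\mathbf y_n$ of
\[
Y=\xi+\zeta^{1/2}X\in\mathbb R^m,\qquad X\sim\mathcal N(0,\Omega),
\]
where $\zeta>0$ is independent of $X$. The law of $\zeta$ depends on a parameter $\alpha$ in an open interval, and the true $\alpha$ lies in a given compact subinterval $\mathcal A$.

\begin{assumption}\label{as:mix}
The variable $\log\zeta$ has a density $\varrho_\alpha(t)>0$ that is continuously differentiable in $(t,\alpha)$. The family $\varrho_\alpha(t-s)$ is identifiable in $(s,\alpha)$, and its Fisher information $J_\alpha$ is finite, non--singular and continuous. Also $\kappa_\alpha=\E\zeta^{-1}$ is finite and continuous.
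\end{assumption}

Let $\dot\ell=(\dot\ell_s,\dot\ell_\alpha)'$ be the score of this family at $s=0$, and put $(\tilde\ell_s,\tilde\ell_\alpha)'=J_\alpha^{-1}\dot\ell$. Let $W,V$ be standard normal, with $W,V,\zeta$ independent. Denote by $F_\alpha$, $f_\alpha$ and $z_\tau=z_\tau(\alpha)$ the distribution function, density and $\tau$--quantile of $Z=\zeta^{1/2}W$. Levels $\tau$ always lie in $(1/2,1)$. Set
\[
\eta_\tau=2\,\partial_\alpha\log z_\tau,\qquad \sigma(u)=(u'\Omega u)^{1/2}.
\]
The $\tau$--quantile of $u'Y$ is $u'\xi+\sigma(u)z_\tau$, so only the scalar $Z$ has to be simulated.

In a sample of size $h$, let $\hat q_{\tau,u}$ be the $\lceil h\tau\rceil$--th smallest projection on $u$. We use
\[
\hat\varsigma_\tau(u)=\tfrac12(\hat q_{\tau,u}+\hat q_{\tau,-u}),\qquad
\hat\mu_\tau(u)=\tfrac12(\hat q_{\tau,u}-\hat q_{\tau,-u}),
\]
which estimate $\sigma(u)z_\tau$ and $u'\xi$. The standardised influence functions of $\hat\varsigma_\tau^2$ and $\hat\mu_\tau$ are
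\[
\psi_\tau(x)=\frac{\one\{|x|>z_\tau\}-2(1-\tau)}{z_\tau f_\alpha(z_\tau)},\qquad
\chi_\tau(x)=\frac{\sgn(x)\one\{|x|>z_\tau\}}{2f_\alpha(z_\tau)}.
\]

Throughout, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms, $\|\cdot\|_p$ is the $L^p$ norm, and $\langle A,B\rangle=\tr(A'B)$ with norm $\|\cdot\|_F$. The eigenvalues of $\Omega$ lie in $[1/K,K]$ for a given $K>1$. Constants $c,C$ depend only on $K$, $\mathcal A$ and the family $\varrho_\alpha$, while $C_L$ may also depend on the integer $L$ introduced next.

\subsection{The matching weights}\label{sec:weights}

Let $\mathcal D_L$ be the set of pairs $r=(\tau,w)$ such that $2\tau-1$ and $w$ belong to $\{i2^{-L}:0<i<2^L\}$. Put $Z_w^\pm=\zeta^{1/2}(\sqrt w\,W\pm\sqrt{1-w}\,V)$ and
\[
\bar\psi_r=\E[\psi_\tau(Z_w^+)\mid W,\zeta],\qquad \bar\chi_r=\E[\chi_\tau(Z_w^+)\mid W,\zeta].
\]
Let $G$ be the matrix with rows $(w,1,\eta_\tau)$, $r\in\mathcal D_L$. Define $c^\omega$ and $c^\alpha$ as the minimisers of
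\begin{equation}\label{eq:weights}
\Big\|\sum_r c_r\bar\psi_r\Big\|_2^2+|c|^2/L
\end{equation}
subject to $G'c=(1,1,0)'$ and $G'c=(0,0,1)'$, respectively. Define $c^\xi$ in the same way with $\bar\chi_r$ in place of $\bar\psi_r$, subject to $\sum_rc_r\sqrt w=1$.

These are the coefficients of a minimum distance fit whose weighting matrix is a regularised inverse covariance. They involve only low--dimensional integrals that are free of $m$, $\xi$ and $\Omega$, and we treat them as known functions of $\alpha$. Set
\[
g^\omega(W,V,\zeta)=\tfrac12\sum_\pm\sum_rc_r^\omega\psi_\tau(Z_w^\pm),
\]
and define $g^\alpha$ from $(c^\alpha,\psi_\tau)$ and $g^\xi$ from $(c^\xi,\chi_\tau)$ likewise. A bar on $g$ denotes conditional expectation given $(W,\zeta)$. The targets are
\[
g^\omega_*=W^2-1+\tilde\ell_s,\qquad g^\alpha_*=\tilde\ell_\alpha,\qquad g^\xi_*=W/(\kappa_\alpha\zeta^{1/2}).
\]

\begin{proposition}\label{pr:approx}
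Under Assumption \ref{as:mix} there is $L_0$ such that, for $L\ge L_0$, the weights exist, are unique and are continuous on $\mathcal A$. Moreover
\[
\epsilon_L:=\sup_{\alpha\in\mathcal A}\ \max_{\bullet\in\{\omega,\alpha,\xi\}}\|\bar g^\bullet-g^\bullet_*\|_2\to0\qquad\text{as }L\to\infty.
\]
\end{proposition}
\begin{proof} See Appendix \ref{app:proofs}. \end{proof}

\subsection{The information bound}

Let $S=\{(k,l):\omega_{kl}\ne0\}$, and let $\mathcal S$ be the space of symmetric matrices vanishing outside $S$. The \emph{oracle model} is the model in which $S$ is known. Its parameter $\vartheta$ lists $\xi$, the entries $\omega_{kl}$ with $(k,l)\in S$ and $k\le l$, and $\alpha$. Let $\mathcal I$ be the Fisher information of $Y$ in this model. Every linear functional can be written as
\[
a'\vartheta=b'\xi+\langle B,\Omega\rangle+a_0\alpha,\qquad B\in\mathcal S .
\]
A \emph{gradient} for $a$ is a centred, square integrable $\phi(Y)$ whose covariance with the score in each direction $\dot\vartheta$ is $a'\dot\vartheta$. Influence functions of regular asymptotically linear estimators are gradients, and the least variance of a gradient is the Cram\'er--Rao bound $a'\mathcal I^{-1}a$ (Bickel et al., 1993, Chapter 2).

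Let $A$ minimise $\tr(A\Omega A\Omega)$ among symmetric matrices equal to $B$ on $S$. Equivalently,
\begin{equation}\label{eq:A}
A-B\in\mathcal S^\perp,\qquad \Omega A\Omega\in\mathcal S .
\end{equation}
Comparison with $B$ gives $\|A\|_F\le K^2\|B\|_F$. With $\mathbf d=(\langle B,\Omega\rangle,a_0)'$, define
\begin{align}
\phi_a^*&=\frac{b'X}{\kappa_\alpha\zeta^{1/2}}+\big(X'AX-\langle B,\Omega\rangle\big)+\mathbf d'J_\alpha^{-1}\dot\ell,\nonumber\\
\nu(a)&=\|\phi_a^*\|_2^2=\frac{b'\Omega b}{\kappa_\alpha}+2\tr(A\Omega A\Omega)+\mathbf d'J_\alpha^{-1}\mathbf d .\label{eq:nu}
\end{align}
Then $c|a|^2\le\nu(a)\le C|a|_1^2$.

\begin{proposition}\label{pr:bound}
Under Assumption \ref{as:mix}, in every dimension, each gradient $\phi$ for $a$ satisfies
\[
\|\phi\|_2^2=\nu(a)+\|\phi-\phi_a^*\|_2^2 .
\]
\end{proposition}
\begin{proof} See Appendix \ref{app:proofs}. \end{proof}

\section{Handling sparsity}\label{sec:sparse}

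\subsection{Algorithm}

Discarding at most three observations, take $n$ divisible by four and split the sample into halves of size $h=n/2$. At each point of a grid of mesh $n^{-1/2}$ in $\mathcal A$, simulate $N$ draws of $Z$, independently of the data, and record their quantiles $\tilde z_\tau(\cdot)$. Steps 1 and 2 use the first half of the sample, and Step 3 uses the second.

\medskip\noindent\emph{Step 1: initialisation.} With $\mathcal T$ the fixed finite set of levels in Lemma \ref{le:id} and $e_k$ the canonical vectors, let $\bar\alpha$ minimise over the grid
\[
\sum_{\tau\in\mathcal T}\Big(\frac{\hat\varsigma_\tau(e_1)}{\hat\varsigma_{3/4}(e_1)}-\frac{\tilde z_\tau(\cdot)}{\tilde z_{3/4}(\cdot)}\Big)^2 .
\]

\noindent\emph{Step 2: selection.} Put
\[
\hat\Phi_{kl}=\frac{\hat\varsigma_{3/4}(e_k+e_l)^2-\hat\varsigma_{3/4}(e_k-e_l)^2}{4\tilde z_{3/4}(\bar\alpha)^2}.
\]
Let $\bar\Omega$ be the global minimiser, over symmetric matrices, of
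\[
\tfrac12\sum_{k\le l}(\hat\Phi_{kl}-\omega_{kl})^2+\sum_{k<l}p_{\lambda_n}(|\omega_{kl}|),
\]
where $p_\lambda$ is the SCAD penalty with shape constant $3.7$. This is an entrywise thresholding rule. Let $\hat S$ be the support of $\bar\Omega$, and put $\bar\sigma(u)=(u'\bar\Omega u)^{1/2}$.

The weighting matrix is built as follows. Let $\hat t_{kl}$ be the average of $\sgn(D_{ik}D_{il})$ over the differences $D_i=\mathbf y_{2i}-\mathbf y_{2i-1}$, $i\le h/2$. Let $\hat\Lambda$ have entries $\sin(\pi\hat t_{kl}/2)$ on $\hat S$ and zero elsewhere. Move each eigenvalue of $\hat\Lambda$ to the nearest point of $[K^{-2},K^2]$ to obtain $\check\Lambda$. Set $\check\Omega=\bar D\check\Lambda\bar D$, with $\bar D=\mathrm{diag}(\bar\omega_{kk}^{1/2})$.

\medskip\noindent\emph{Step 3: matching.} Let $\mathcal H_{kl}=\{j:\bar\omega_{kj}=\bar\omega_{lj}=0\}$. For $u=e_k\pm e_l$ with $k\ne l$ and $j\in\mathcal H_{kl}$, and for $u=e_k$ and $j\in\mathcal H_{kk}$, consider the directions
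\begin{equation}\label{eq:dir}
v^\pm=\sqrt w\,\frac{u}{\bar\sigma(u)}\pm\sqrt{1-w}\,\frac{e_j}{\bar\sigma(e_j)} .
\end{equation}
For $r\in\mathcal D_L$ compute
\[
\Delta_r(u,j)=\tfrac12\sum_\pm\frac{\hat\varsigma_\tau(v^\pm)^2}{\tilde z_\tau(\bar\alpha)^2}-1,\qquad M_r(u,j)=\tfrac12\sum_\pm\hat\mu_\tau(v^\pm).
\]
Evaluate the weights at $\bar\alpha$, and put
\[
T_j(u)=\bar\sigma(u)^2\Big(1+\sum_rc_r^\omega\Delta_r(u,j)\Big).
\]
Writing $\ave_j$ for the average over the relevant set $\mathcal H_{kl}$, define
\begin{gather*}
\tilde\omega_{kk}=\ave_jT_j(e_k),\qquad \tilde\omega_{kl}=\tfrac14\ave_j\{T_j(e_k+e_l)-T_j(e_k-e_l)\},\\
\hat\alpha=\bar\alpha+\ave_j\sum_rc_r^\alpha\Delta_r(e_1,j),\qquad \hat\xi_k=\bar\sigma(e_k)\ave_j\sum_rc_r^\xi M_r(e_k,j).
\end{gather*}
The entries $\tilde\omega_{kl}$ are computed for all pairs, including those outside $\hat S$.

\medskip\noindent\emph{Step 4: imposing the zeros.} Let $\hat\Omega$ minimise
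\[
\|\check\Omega^{-1/2}(\tilde\Omega-\Sigma)\check\Omega^{-1/2}\|_F^2
\]
over symmetric $\Sigma$ vanishing outside $\hat S$.

\medskip
Finally, repeat the four steps with the halves exchanged and average the two estimates. Denote by $\hat\vartheta$ the coordinates of this average that correspond to $\vartheta$. If some quantity is undefined, return any default value. The procedure needs $C_Lm^3$ sample quantiles, and its simulation cost does not depend on $m$.

\subsection{Asymptotic theory}

\begin{assumption}\label{as:rates}
The sequences $m=m_n\ge3$, $\lambda_n$ and $N=N_n$ satisfy
\[
\lambda_n\to0,\qquad \sqrt n\lambda_n\to\infty,\qquad n\lambda_n^2\ge C_0\log m,\qquad N/(n\log n)\to\infty,
\]
where $C_0$ is a sufficiently large constant depending only on $K$, $\mathcal A$ and $\varrho_\alpha$. The parameter set $\Theta_n$ consists of all $\xi\in\mathbb R^m$, all $\alpha\in\mathcal A$, and all $\Omega$ such that
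\begin{itemize}
\item[(i)] the eigenvalues lie in $[1/K,K]$;
\item[(ii)] every non--zero off--diagonal entry has modulus at least $2\lambda_n$;
\item[(iii)] every row has at most $m/3$ non--zero entries.
\end{itemize}
\end{assumption}

Let $d$ be the largest number of non--zero entries in a row. Since $\sum_l\omega_{kl}^2\le K^2$,
\begin{equation}\label{eq:d}
d\le1+K^2/(4\lambda_n^2)=o(n).
\end{equation}
Thus (iii) is automatic for large $n$ when $m\ge n$. No other sparsity condition is imposed, and $d$ may be of order $n/\log m$. We begin with selection.

\begin{theorem}\label{th:sel}
Under Assumptions \ref{as:mix} and \ref{as:rates}, with probability tending to one uniformly over $\Theta_n$, both halves give $\hat S=S$. In particular, all true zeros are estimated as zero.
\end{theorem}
\begin{proof} See Appendix \ref{app:proofs}. \end{proof}

The next theorem holds for a fixed grid, whether or not $m$ diverges.

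\begin{theorem}\label{th:exp}
Let Assumptions \ref{as:mix} and \ref{as:rates} hold and fix $L\ge L_0$. There are events $\mathcal E_n$ with $\inf_{\Theta_n}\mathbb P(\mathcal E_n)\to1$, and bounded gradients $\phi_a$, such that uniformly over $\Theta_n$ and $|a|_1\le1$,
\begin{gather}
\Big\|\one_{\mathcal E_n}\Big\{\sqrt n\,a'(\hat\vartheta-\vartheta)-\frac1{\sqrt n}\sum_{i=1}^n\phi_a(\mathbf y_i)\Big\}\Big\|_2\to0,\label{eq:exp}\\
\|\phi_a-\phi_a^*\|_2\le C\epsilon_L+C_Lm^{-1/2}.\label{eq:close}
\end{gather}
\end{theorem}
\begin{proof} See Appendix \ref{app:proofs}. \end{proof}

For fixed $m$ and $\vartheta$, the estimator is therefore asymptotically normal without a simulation factor. By Proposition \ref{pr:bound}, its variance exceeds the oracle bound by at most $(C\epsilon_L+C_Lm^{-1/2})^2$. Our main result removes this excess.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:mix} and \ref{as:rates} hold and let $m\to\infty$. If $L=L_n\to\infty$ slowly enough, at a rate that does not depend on the unknown parameter, then the following hold uniformly over $\Theta_n$.
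\begin{itemize}
\item[(i)] For every fixed $M$, uniformly over $a\ne0$ with $|a|_1\le M|a|$,
\[
\frac{\sqrt n\,a'(\hat\vartheta-\vartheta)}{(a'\mathcal I^{-1}a)^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{a'\mathcal I^{-1}a}{\nu(a)}\to1 ,
\]
with $\nu(a)$ given by \eqref{eq:nu}.
\item[(ii)] For events $\mathcal E_n$ of probability tending to one,
\[
n\,\E\big[\one_{\mathcal E_n}|\hat\vartheta-\vartheta|^2\big]=(1+o(1))\tr\mathcal I^{-1}.
\]
\end{itemize}
\end{theorem}
\begin{proof} See Appendix \ref{app:proofs}. \end{proof}

Part (i) covers the joint law of any bounded number of coordinates, which may vary with $n$. Part (ii) implies $\|\hat\Omega-\Omega\|_F^2=O_p(|S|/n)$, with no logarithmic factor.

\begin{remark}
The condition $n\lambda_n^2\ge C_0\log m$ is necessary for Theorem \ref{th:sel} up to the value of $C_0$, by the usual Fano argument. For large $m$ and $n$, the matrices $I+2\lambda_n(e_1e_k'+e_ke_1')$, $2\le k\le m$, are admissible. Even when $\zeta$ is observed, each has Kullback--Leibler divergence $-\frac12\log(1-4\lambda_n^2)\le4\lambda_n^2$ per observation from the model with scale $I$. If $m\to\infty$ and $n\lambda_n^2\le\frac18\log m$, every selection rule thus fails with probability at least $1/2-o(1)$ at one of them.
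\end{remark}

\section{Examples and directions}\label{sec:ex}

\subsection{Multivariate Elliptical Stable distribution}

The ESD corresponds to $\E e^{-t\zeta}=\exp(-t^{\alpha/2})$, $0<\alpha<2$. The Student distribution corresponds to a gamma law for $1/\zeta$, with shape and rate $\alpha/2$.

\begin{proposition}\label{pr:esd}
Both families satisfy Assumption \ref{as:mix}. For the ESD, $\kappa_\alpha=\Gamma(1+2/\alpha)$.
\end{proposition}
\begin{proof} See Appendix \ref{app:proofs}. \end{proof}

The theory therefore applies to Stable data with no variance and, when $\alpha\le1$, no mean.

\subsection{How many coordinates a direction needs}

The directions \eqref{eq:dir} have at most three non--zero coordinates. Those chosen by BPS for the ESD have at most two. A minimum distance estimator based on such directions has an influence function of the form
\begin{equation}\label{eq:pairform}
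\phi(Y)=\sum_{i\le j}\varphi_{ij}(Y_i,Y_j),\qquad \varphi_{ij}\in L^2,
\end{equation}
whatever its levels and weighting matrix. So do estimators based on Kendall's tau or on pairwise likelihoods.

\begin{theorem}\label{th:pairs}
Under Assumption \ref{as:mix} there is $c>0$ with the following property. Let $m\ge2$, $\alpha\in\mathcal A$, and let $\Omega$ have eigenvalues in $[1/K,K]$. If $a'\vartheta=\omega_{kl}$ is any non--zero off--diagonal entry, then every gradient for $a$ of the form \eqref{eq:pairform} satisfies
\[
\|\phi\|_2^2\ge(1+c)\nu(a).
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:proofs}. \end{proof}

The estimator of Theorem \ref{th:main} attains $\nu(a)$. Its gain over the pairwise method is thus bounded away from zero, even if that method is given the true zeros and $R=\infty$.

\section{Conclusion}\label{sec:conc}

Matching simulated quantiles need not lose information in a large sparse scale mixture. Directions with three non--zero coordinates attain the oracle Cram\'er--Rao bound at the signal strength needed for selection, and directions with two do not.

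The scope differs from that of BPS in some respects. We treat Gaussian scale mixtures rather than general simulated families, and we exclude the boundary value $\alpha=2$ of the ESD. Selection and efficient fitting are separate steps, and $\hat\Omega$ is not constrained to be positive definite. Finally, we obtain no explicit growth rate for $L_n$ and do not analyse data--driven choices of $\lambda_n$.

\appendix
\section{Proofs of the main results}\label{app:proofs}

We use two standard facts (Bickel et al., 1993, Propositions 2.1.1 and A.5.5). First, a positive density that is continuously differentiable in its parameter, with continuous non--singular information, has a square root that is continuously differentiable in $L^2$. Expectations of bounded functions then have derivatives equal to their covariances with the score. Second, the score of a statistic is the conditional expectation of the full score.

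By the first fact, $F_\alpha(x)$ is continuously differentiable in $(x,\alpha)$ for $x>0$. As $f_\alpha>0$, so is $z_\tau(\alpha)$ in $(\tau,\alpha)$. Keep $\psi_\tau,\chi_\tau$ fixed at $\alpha$ and let $Z'\sim F_{\alpha'}$. Differentiating in $(\mu,\sigma^2,\alpha')$ at $(0,1,\alpha)$ gives
\begin{equation}\label{eq:der}
\nabla\E\psi_\tau(\mu+\sigma Z')=(0,1,\eta_\tau),\qquad \nabla\E\chi_\tau(\mu+\sigma Z')=(1,0,0).
\end{equation}

\begin{proof}[Proof of Proposition \ref{pr:approx}]
By Lemma \ref{le:id}, $\eta_\tau$ is not constant in $\tau$ for any $\alpha$. By continuity and compactness, $G$ has rank three throughout $\mathcal A$ once $L\ge L_0$. The programmes \eqref{eq:weights} are strictly convex with coefficients continuous in $\alpha$, which proves the first assertion.

We next show that the $\bar\psi_r$, $r\in\bigcup_L\mathcal D_L$, span a dense subspace of the centred functions in $L^2(W,\zeta)$ that are even in $W$. Let $\varphi$ be such a function, orthogonal to them all. For dyadic $w$, the signed measure $\E[\varphi\one\{Z_w^+\in\cdot\}]$ is symmetric, and it gives zero mass to $\{|x|>z\}$ for a dense set of $z>0$. It therefore vanishes. Taking its Fourier transform and integrating out $V$,
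\[
\E\big[\varphi\exp\{it\sqrt w\,Z-t^2(1-w)\zeta/2\}\big]=0\qquad\text{for all real }t.
\]
By continuity, $\E[\varphi e^{ixZ-y\zeta}]=0$ for all real $x$ and all $y\ge0$. The pair $(Z,\zeta)$ determines $(W,\zeta)$, so uniqueness of the Fourier--Laplace transform gives $\varphi=0$. The same argument, with an antisymmetric measure, shows that the $\bar\chi_r$ span a dense subspace of the functions odd in $W$.

Let $\mathbf s=((W^2-1)/2,\dot\ell_s,\dot\ell_\alpha)'$. These are the scores for rescaling $W^2$, rescaling $\zeta$ and changing $\alpha$. The score for shifting $Z$ is $W\zeta^{-1/2}$. Hence \eqref{eq:der} gives
\[
\E[\bar\psi_r\mathbf s]=(w,1,\eta_\tau)',\qquad \E[\bar\chi_rW\zeta^{-1/2}]=\sqrt w .
\]
The constraint on $c^\omega$ thus reads $\E[\bar g^\omega\mathbf s]=\E[g_*^\omega\mathbf s]$. Since $g_*^\omega$ is a linear combination of the entries of $\mathbf s$,
\[
\|\bar g^\omega\|_2^2=\|g_*^\omega\|_2^2+\|\bar g^\omega-g_*^\omega\|_2^2 .
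\]

Fix $\alpha$ and approximate $g_*^\omega$ within $\delta$ by a finite combination of the $\bar\psi_r$. The constraint is violated by $O(\delta)$. It is restored by changing by $O(\delta)$ the coefficients of three fixed, linearly independent rows of $G$. The grids are nested, so the minimum of \eqref{eq:weights} decreases with $L$ to $\|g_*^\omega\|_2^2=2+(J_\alpha^{-1})_{11}$. These minima and their limit are continuous in $\alpha$, and Dini's theorem makes the convergence uniform. The last display then gives the claim for $g^\omega$. The other two cases are identical, with limits $(J_\alpha^{-1})_{22}$ and $1/\kappa_\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:bound}]
Consider the model in which $(\zeta,Y)$ is observed and $\log\zeta$ has density $\varrho_\alpha(\cdot-s)$. The marginal law of $Y$ has parameter $(\xi,e^s\Omega,\alpha)$. At $s=0$, the score in the direction $(\delta,\Xi,\dot s,\dot\alpha)$, with $\Xi\in\mathcal S$, is
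\[
\zeta^{-1/2}\delta'\Omega^{-1}X+\tfrac12\{X'\Omega^{-1}\Xi\Omega^{-1}X-\tr(\Omega^{-1}\Xi)\}+\dot s\,\dot\ell_s+\dot\alpha\,\dot\ell_\alpha .
\]
By \eqref{eq:A} we may take $\delta=\Omega b/\kappa_\alpha$, $\Xi=2\Omega A\Omega$ and $(\dot s,\dot\alpha)'=J_\alpha^{-1}\mathbf d$. The score is then $\phi_a^*$.

The induced direction in the oracle model is $\dot\vartheta=(\delta,\Xi+\dot s\,\Omega,\dot\alpha)$, and its score is $\E[\phi_a^*\mid Y]$. Since $\langle B,\Xi\rangle=\langle A,\Xi\rangle$, we have $a'\dot\vartheta=\nu(a)$. Every gradient therefore satisfies $\E[\phi\phi_a^*]=\nu(a)$, and the identity follows.
\end{proof}

The following inequality controls the sum over all zero entries. The case $p=1$ is known and is closely related to Gebelein's inequality; see Grigoriev and Molchanov (2014). Let $\Lambda$ be the correlation matrix of $\Omega$, so that its operator norm satisfies $\|\Lambda\|\le K^2$.

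\begin{lemma}\label{le:dec}
Let $\mathsf X_1,\dots,\mathsf X_m$ be the columns of a matrix with independent $\mathcal N(0,\Omega)$ rows. Let $I$ range over a family of $p$--element sets, each of which indexes mutually independent columns. Let $f_I\in L^2$ be a function of $(\mathsf X_k)_{k\in I}$ whose expectation over any one of these columns is zero. Then
\[
\Big\|\sum_If_I\Big\|_2^2\le p!\,\|\Lambda\|^p\sum_I\|f_I\|_2^2 .
\]
\end{lemma}

\begin{proof}
We use induction on $p$, the case $p=0$ being trivial. Let $\mathfrak H$ be the linear span of all matrix entries, and let $P_k$ be the orthogonal projection onto the span of column $k$. The standardised entries of each row have Gram matrix $\Lambda$, and different rows are orthogonal. Hence $\sum_kP_k\preceq\|\Lambda\|I$.

Identify the Wiener chaos of order $q\ge1$ with the symmetric tensors in $\mathfrak H^{\otimes q}$. On this chaos, let $Q_k$ be the average over $i=1,\dots,q$ of $P_k$ acting on the $i$--th factor. This defines operators on the centred part of $L^2$, with $0\preceq Q_k\preceq I$ and $\sum_kQ_k\preceq\|\Lambda\|I$. If $\Pi_k$ is the spectral projection of $Q_k$ for $[1/p,1]$, then $\Pi_k\preceq pQ_k$, and so
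\[
\sum_k\Pi_k\preceq p\|\Lambda\|I .
\]

Expand $f_I$ in products of Hermite polynomials of the standardised entries of its columns. Each product has degree $q_l\ge1$ in every column $l\in I$. Because these columns are orthogonal, it is an eigenvector of $Q_k$, $k\in I$, with eigenvalue $q_k/\sum_{l\in I}q_l$. Assign each product to the first $k\in I$ with maximal $q_k$. This gives an orthogonal decomposition $f_I=\sum_{k\in I}f_{I,k}$. Each $f_{I,k}$ lies in the range of $\Pi_k$ and is again centred in every column.

Put $F_k=\sum_{I\ni k}f_{I,k}$ and $F=\sum_kF_k$. Then
\[
\|F\|_2^2=\sum_k\E[F_k\,\Pi_kF]\le\Big(\sum_k\|F_k\|_2^2\Big)^{1/2}(p\|\Lambda\|)^{1/2}\|F\|_2 .
\]
All other columns occurring in $F_k$ are jointly independent of $\mathsf X_k$. Conditionally on $\mathsf X_k$, the induction hypothesis applies to the sets $I\setminus\{k\}$ and gives
\[
\|F_k\|_2^2\le(p-1)!\,\|\Lambda\|^{p-1}\sum_{I\ni k}\|f_{I,k}\|_2^2 .
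\]
Summing over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sel}]
Apply Lemma \ref{le:pilot}(i) to each half.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exp}]
It suffices to establish the expansion for one ordering of the halves, since averaging then gives \eqref{eq:exp}. Let $\Ph$ denote the average over the second half, and let $\mathsf X_k$ be the columns of its latent Gaussian matrix.

In parts (a) to (c) we condition on the first half and on the simulations, and work on the event $\mathcal P_n$ of Lemma \ref{le:pilot}. There $\hat S=S$, so the sets $\mathcal H_{kl}$ are non--random and have at least $m/3$ elements. All bounds are uniform over $\Theta_n$ and over the indices.

\medskip\noindent\emph{(a) Expansion of each statistic.}
For a direction $v$, put $Z_v=v'(Y-\xi)/\sigma(v)\sim F_\alpha$. Then
\[
\hat q_{\tau,v}=v'\xi+\sigma(v)F_\alpha^{-1}(U_{\tau,v}),
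\]
where $U_{\tau,v}$ is the $\lceil h\tau\rceil$--th order statistic of the $h$ uniform variables $F_\alpha(Z_v)$. The Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990) gives
\begin{equation}\label{eq:dkw}
\mathbb P(|U_{\tau,v}-\tau|>t+1/h)\le2e^{-2ht^2}.
\end{equation}

Replace each $U_{\tau,v}$ by its projection onto $[\tau-2^{-L-2},\tau+2^{-L-2}]\subset(1/2,1)$. There are at most $C_Lm^3$ of these variables, and $\log m=o(n)$. With probability tending to one, none of them changes. Let $\mathcal E_n$ be the intersection of this event with $\mathcal P_n$, over both orderings. From now on we work with the truncated statistics.

By Bahadur (1966), a uniform order statistic satisfies
\[
U_{\tau,v}-\tau=\Ph[\one\{Z_v>z_\tau\}-(1-\tau)]+o_p(n^{-1/2}).
\]
The law of the remainder depends only on $h$ and $\tau$. By \eqref{eq:dkw} and Hoeffding's inequality, the remainder is also $o(n^{-1/2})$ in $L^4$, with or without truncation. Since $z_\tau(\alpha)$ is continuously differentiable, we obtain, with remainders $o(n^{-1/2})$ in $L^2$,
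\begin{align*}
\hat\varsigma_\tau(v)^2&=\sigma(v)^2z_\tau^2\{1+\Ph\psi_\tau(Z_v)\}+o(n^{-1/2}),\\
\hat\mu_\tau(v)&=v'\xi+\sigma(v)\Ph\chi_\tau(Z_v)+o(n^{-1/2}).
\end{align*}

Now take $v=v^\pm$ from \eqref{eq:dir}. The variables $W_u=u'X/\sigma(u)$ and $V_j=X_j/\sigma(e_j)$ are independent. Put $\gamma_u=\sigma(u)^2/\bar\sigma(u)^2$ and $\gamma_j=\gamma_{e_j}$. Both are $1+O(\lambda_n)$, and $\sigma(v^\pm)^2=w\gamma_u+(1-w)\gamma_j$.

In terms of $(W_u,V_j,\zeta)$ we have $Z_{v^\pm}=Z^\pm_{w'}$ with $w'=w+O(\lambda_n)$. Two jointly standard normal variables whose correlation tends to one fall on different sides of a threshold with probability tending to zero, uniformly in the threshold. Conditioning on $\zeta$ therefore shows that $\|\psi_\tau(Z^\pm_{w'})-\psi_\tau(Z^\pm_w)\|_2\to0$, and likewise for $\chi_\tau$. These differences are centred, so their averages are $o(n^{-1/2})$ in $L^2$.

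Lemma \ref{le:pilot}(ii), which includes $\lambda_n|\bar\alpha-\alpha|=o(n^{-1/2})$, now yields
\begin{align*}
\Delta_r(u,j)&=w(\gamma_u-\gamma_j)+(\gamma_j-1)+\eta_\tau(\bar\alpha)(\alpha-\bar\alpha)
+\tfrac12\sum_\pm\Ph\psi_\tau(Z_w^\pm)+o(n^{-1/2}),\\
M_r(e_k,j)&=\sqrt w\,\xi_k/\bar\sigma(e_k)+\tfrac12\sum_\pm\Ph\chi_\tau(Z_w^\pm)+o(n^{-1/2}).
\end{align*}
The constraints at $\bar\alpha$ handle the non--random terms exactly. In the stochastic terms, continuity lets us replace the weights at $\bar\alpha$ by those at $\alpha$. Hence, in $L^2$,
\begin{equation}\label{eq:T}
T_j(u)=\sigma(u)^2\{1+\Ph g^\omega(W_u,V_j,\zeta)\}+o(n^{-1/2}).
\end{equation}
In the same way, $\hat\alpha-\alpha=\Ph\phi^\alpha+o(n^{-1/2})$ and $\hat\xi_k-\xi_k=\Ph\phi_k^\xi+o(n^{-1/2})$, where
\[
\phi^\alpha=\ave_jg^\alpha(W_{e_1},V_j,\zeta),\qquad \phi^\xi_k=\sigma(e_k)\ave_jg^\xi(W_{e_k},V_j,\zeta).
\]

For $k\ne l$ put $u_\pm=e_k\pm e_l$ and
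\[
\phi_{kl,j}=\tfrac14\{\sigma(u_+)^2g^\omega(W_{u_+},V_j,\zeta)-\sigma(u_-)^2g^\omega(W_{u_-},V_j,\zeta)\}.
\]
Put also $\phi_{kk,j}=\omega_{kk}g^\omega(W_{e_k},V_j,\zeta)$ and $\phi_{kl}=\ave_j\phi_{kl,j}$. By \eqref{eq:T},
\begin{equation}\label{eq:entry}
\tilde\omega_{kl}-\omega_{kl}=\Ph\phi_{kl}+\ave_j\rho_{kl,j},\qquad \max_{k,l,j}\|\rho_{kl,j}\|_2=o(n^{-1/2}),
\end{equation}
where $\rho_{kl,j}$ is the remainder of the $j$--th term in $\tilde\omega_{kl}$. Define
\[
\phi_a=\sum_kb_k\phi_k^\xi+\sum_{k,l}A_{kl}\phi_{kl}+a_0\phi^\alpha .
\]
Each $Z_w^\pm$ above is a linear function of $Y-\xi$, so $\phi_a$ is a bounded centred function of $Y$.

\medskip\noindent\emph{(b) Sums over the zero entries.}
Let $(k,l)\notin S$. Then $\sigma(u_+)=\sigma(u_-)$ and $\bar\sigma(u_+)=\bar\sigma(u_-)$. Changing the sign of $\mathsf X_l$ exchanges the centred projections belonging to $u_+$ and $u_-$. Changing the sign of $\mathsf X_k$ does the same, up to an overall sign and an exchange of $v^+$ with $v^-$. The truncated $\hat\varsigma_\tau$ is unaffected by an overall sign. Thus either change exchanges $T_j(u_+)$ and $T_j(u_-)$.

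Moreover $g^\omega$ is even in $W$. Consequently $\Ph\phi_{kl,j}$ and $\rho_{kl,j}$ are odd in $\mathsf X_k$ and odd in $\mathsf X_l$.

More generally, for $(k,l)\notin S$ and $j\in\mathcal H_{kl}$, let $f_{kl,j}$ be any functions of $\mathsf X_k,\mathsf X_l,\mathsf X_j$ and the latent scales that have these two symmetries and satisfy $\|f_{kl,j}\|_2\le\delta$. We claim that, for every non--random matrix $E$,
\begin{equation}\label{eq:sum}
\Big\|\sum_{(k,l)\notin S}E_{kl}\ave_jf_{kl,j}\Big\|_2\le C\delta\|E\|_F .
\end{equation}
Fix $j$ and condition on $\mathsf X_j$ and the latent scales. The columns $k,l$ with $j\in\mathcal H_{kl}$ are jointly independent of the conditioning variables. Lemma \ref{le:dec} with $p=2$ bounds the contribution of this $j$ by $C\delta\|E\|_F/m$. Summing over $j$ proves \eqref{eq:sum}.

If each $f_{kl,j}$ is also centred in $\mathsf X_j$, the right side of \eqref{eq:sum} improves to $C\delta\|E\|_Fm^{-1/2}$. Indeed, given the latent scales, Lemma \ref{le:dec} applies with $p=3$ to the triples $\{k,l,j\}$. Each triple collects at most six terms, and the squared coefficients sum to at most $3\|E\|_F^2/m$.

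\medskip\noindent\emph{(c) The least squares step.}
Let $\check A$ solve \eqref{eq:A} with $\check\Omega$ in place of $\Omega$. Then $\|\check A\|_F\le C$ by Lemma \ref{le:pilot}(iii). The normal equations of Step 4 say that $\check\Omega^{-1}(\tilde\Omega-\hat\Omega)\check\Omega^{-1}\in\mathcal S^\perp$. Pairing this matrix with $\check\Omega\check A\check\Omega\in\mathcal S$ gives $\langle\check A,\tilde\Omega-\hat\Omega\rangle=0$. Since $\hat\Omega-\Omega\in\mathcal S$, we have $\langle B,\hat\Omega-\Omega\rangle=\langle\check A,\tilde\Omega-\Omega\rangle$. By \eqref{eq:entry},
\begin{equation}\label{eq:gls}
\langle B,\hat\Omega-\Omega\rangle-\Ph\sum_{k,l}A_{kl}\phi_{kl}
=\sum_{k,l}\check A_{kl}\ave_j\rho_{kl,j}+\sum_{(k,l)\notin S}(\check A-A)_{kl}\Ph\phi_{kl}.
\end{equation}

On $S$ we have $\check A=B$ and $\sum|B_{kl}|\le1$. The part of the first sum over $S$ is therefore $o(n^{-1/2})$ in $L^2$, by the triangle inequality. The part outside $S$ is $o(n^{-1/2})$ by \eqref{eq:sum}. Again by \eqref{eq:sum}, the second sum has norm at most $C_Ln^{-1/2}\|\check A-A\|_F$.

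To bound this, put $E=\check A-A\in\mathcal S^\perp$. It is orthogonal to both $\check\Omega\check A\check\Omega$ and $\Omega A\Omega$. Hence
\[
c\|E\|_F^2\le\langle E,\check\Omega E\check\Omega\rangle=\langle E,\Omega A\Omega-\check\Omega A\check\Omega\rangle\le C\|E\|_F\|(\check\Omega-\Omega)A\|_F .
\]
Apply Lemma \ref{le:pilot}(iii) to each column of the non--random matrix $A$. Averaging over the first half and the simulations gives $\E[\one_{\mathcal P_n}\|E\|_F^2]\to0$. So \eqref{eq:gls}, multiplied by $\one_{\mathcal P_n}$, is $o(n^{-1/2})$ in $L^2$. Together with the expansions of $\hat\xi$ and $\hat\alpha$, this proves \eqref{eq:exp}.

\medskip\noindent\emph{(d) Distance from $\phi_a^*$.}
In every term of $\phi_a$, write $g=g_*+(\bar g-g_*)+(g-\bar g)$. The first parts of $\phi_{kl}$ equal $X_kX_l-\omega_{kl}+\omega_{kl}\tilde\ell_s$. Since $\langle A,\Omega\rangle=\langle B,\Omega\rangle$, all the first parts add up to $\phi_a^*$.

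The second parts contribute at most $C\epsilon_L$. For $\xi$, $\alpha$ and the entries in $S$, this follows from $|a|_1\le1$. Outside $S$ it follows from \eqref{eq:sum} for a single observation, because $\bar g^\omega-g_*^\omega$ is even in $W$.

The third parts are bounded by $C_L$ and centred in $V_j$. Given $(W_u,\zeta)$, Lemma \ref{le:dec} with $p=1$ bounds the norm of each average over $j$ by $C_Lm^{-1/2}$. This handles $\xi$, $\alpha$ and the entries in $S$. Outside $S$, use the improved form of \eqref{eq:sum}. This proves \eqref{eq:close}.

\medskip\noindent\emph{(e) The gradient property.}
Take the score in a direction $(\delta,\Xi,\dot\alpha)$ of the oracle model. By \eqref{eq:der}, its covariance with $\frac12\sum_\pm\psi_\tau(Z_w^\pm)$ is
\[
w\,u'\Xi u/\sigma(u)^2+(1-w)\Xi_{jj}/\omega_{jj}+\eta_\tau\dot\alpha .
\]
Its covariance with $\frac12\sum_\pm\chi_\tau(Z_w^\pm)$ is $\sqrt w\,u'\delta/\sigma(u)$. By the constraints on the weights, its covariances with $\phi_k^\xi$, $\phi_{kl}$ and $\phi^\alpha$ are $\delta_k$, $\Xi_{kl}$ and $\dot\alpha$. Since $\langle A,\Xi\rangle=\langle B,\Xi\rangle$, the function $\phi_a$ is a gradient for $a$. In particular, $\mathcal I$ is non--singular.
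\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For each $L\ge L_0$, Theorem \ref{th:exp} provides $n_L$ such that, for $n\ge n_L$, the following are all at most $1/L$: the supremum of $\mathbb P(\mathcal E_n^c)$, the supremum of the norm in \eqref{eq:exp}, and $C_Lm_n^{-1/2}$. Take any $L_n\to\infty$ with $n\ge n_{L_n}$ eventually. Then $\|\phi_a-\phi_a^*\|_2\to0$ uniformly over $|a|_1\le1$. Hence \eqref{eq:exp} holds with $\phi_a^*$ in place of $\phi_a$. Proposition \ref{pr:bound} gives
\[
\nu(a)\le a'\mathcal I^{-1}a\le\|\phi_a\|_2^2=\nu(a)+o(1).
\]

The variables $(\phi_a^*)^2$ are uniformly integrable. Indeed, the centred quadratic form has bounded fourth moment, because $\|A\|_F\le C$. The laws of $|\dot\ell|^2$ and $\zeta^{-1}$ are weakly continuous on the compact set $\mathcal A$ and have continuous means, so these two families are uniformly integrable. Finally, $b'X$ is normal with bounded variance and is independent of $\zeta$.

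Normalise $a$ in (i) by $|a|_1=1$, so that $\nu(a)\ge c/M^2$. Lindeberg's theorem applies along every sequence of parameters and vectors $a$, which proves (i).

The normalised sums of the $\phi_a^*$ converge in law and in second moment, so their squares are uniformly integrable. For each coordinate vector $a$ it follows that
\[
n\,\E\big[\one_{\mathcal E_n}\{a'(\hat\vartheta-\vartheta)\}^2\big]=(1+o(1))\,a'\mathcal I^{-1}a,
\]
uniformly in the coordinate. Summing over the coordinates proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:esd}]
In the Student case, adding the parameter $s$ produces the two--parameter gamma family, for which the assumption is immediate.

For the ESD put $\beta=\alpha/2$. The representation of Kanter (1975) reads
\begin{gather*}
\log\zeta=b_\beta(U)+\tfrac{1-\beta}{\beta}\,\mathsf G,\\
b_\beta(u)=\log\sin(\beta u)-\tfrac1\beta\log\sin u+\tfrac{1-\beta}\beta\log\sin((1-\beta)u),
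\end{gather*}
where $U$ is uniform on $(0,\pi)$ and $\mathsf G$ is an independent standard Gumbel variable. Locally uniformly in $\beta$, we have $|\partial_\beta b_\beta(u)|\le C(1+|\log\sin u|)$, which is square integrable.

Given $U=u$, the density $p$ of $s+\log\zeta$ belongs to a Gumbel location--scale family. Its gradient in $(s,\beta)$ satisfies
\[
|\nabla p|+|\nabla p|^2/p\le C(1+|\log\sin u|)^2 .
\]
Dominated convergence shows that $\varrho_\alpha$ is continuously differentiable, and it is clearly positive. By Cauchy--Schwarz,
\[
|\nabla\varrho|^2/\varrho\le\pi^{-1}\int_0^\pi|\nabla p|^2/p\,du .
\]
The right side is continuous in the parameters. Its integral over $t$ is an average of Gumbel informations, and is finite and continuous by the bound on $\partial_\beta b_\beta$. The generalised dominated convergence theorem shows that $J_\alpha$ is finite and continuous.

The Laplace transform of $e^s\zeta$ is $\exp\{-(te^s)^\beta\}$, which identifies $(s,\beta)$. Its gradient at $s=0$ is $-t^\beta e^{-t^\beta}(\beta,\log t)$, and this equals the covariance of $e^{-t\zeta}$ with the score. The two components are linearly independent functions of $t$, so $J_\alpha$ is non--singular. Lastly, $\kappa_\alpha=\int_0^\infty e^{-t^\beta}dt=\Gamma(1+1/\beta)$.
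\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pairs}]
Without loss of generality let $(k,l)=(1,2)$ and $\xi=0$. Then $A_{12}=1/2$. Put $X_-=(X_3,\dots,X_m)$, and let $p(y_1,y_2,t)$ be the conditional density of $(Y_1,Y_2,\log\zeta)$ given $X_-$.

Given $X_-$, the pair $(X_1,X_2)$ is Gaussian, with covariance eigenvalues in $[1/K,K]$ and with a mean $\mu$ satisfying $\E|\mu|^2\le2K$. The event $\mathcal B=\{|\mu|^2\le4K\}$ thus has probability at least $1/2$. On $\mathcal B$ we have $p\ge c$ throughout the cube $[-1,1]^3$. Define, at $(y_1,y_2,t)=(Y_1,Y_2,\log\zeta)$,
\[
H=\one_{\mathcal B}\,\one\{(y_1,y_2,t)\in[-1,1]^3\}\,\frac{y_1y_2t}{p(y_1,y_2,t)} .
\]
Then $|H|\le C$. For every integrable $\Psi(y_1,y_2,t,X_-)$,
\[
\E[H\Psi]=\E\Big[\one_{\mathcal B}\int_{[-1,1]^3}y_1y_2t\,\Psi\,dy_1\,dy_2\,dt\Big].
\]
This vanishes whenever $\Psi$ does not depend on one of $y_1,y_2,t$.

Recall that $Y_j=e^{t/2}X_j$ for $j\ge3$. The term $\varphi_{12}$ in \eqref{eq:pairform} does not depend on $t$, and every other term omits $y_1$ or $y_2$. Hence $\E[H\phi]=0$. The only term of $\phi_a^*$ that involves all three variables is $X_1X_2=y_1y_2e^{-t}$. Therefore
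\[
|\E[H\phi_a^*]|=\mathbb P(\mathcal B)\,\frac49\,\Big|\int_{-1}^1te^{-t}dt\Big|\ge\frac4{9e}.
\]
By Cauchy--Schwarz, $\|\phi-\phi_a^*\|_2\ge c$. Proposition \ref{pr:bound} and the bound $\nu(a)\le C$ finish the proof.
\end{proof}

\section{Initialisation}\label{app:init}

\begin{lemma}\label{le:id}
Under Assumption \ref{as:mix}, $\tau\mapsto\eta_\tau(\alpha)$ is non--constant for every $\alpha$. There is a finite set $\mathcal T\subset(1/2,1)$ such that $\mathbf r(\alpha)=(z_\tau/z_{3/4})_{\tau\in\mathcal T}$ satisfies
\[
|\mathbf r(\alpha)-\mathbf r(\alpha')|\ge c|\alpha-\alpha'|\qquad\text{for all }\alpha,\alpha'\in\mathcal A .
\]
\end{lemma}

\begin{proof}
Suppose that $\eta_\tau\equiv\eta$. By \eqref{eq:der}, the centred variable $\dot\ell_\alpha-\eta\dot\ell_s$ is orthogonal to every $\psi_\tau(Z)$. It is then orthogonal to every $\cos(tZ)$, and so to every $e^{-t^2\zeta/2}$. It must vanish, which contradicts the non--singularity of $J_\alpha$.

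Consider the divided differences of $\alpha\mapsto z_\tau/z_{3/4}$, extended to the diagonal by the derivative. They are continuous on $\mathcal A^2$. By the first part, they do not all vanish at a diagonal point. If they all vanished at $\alpha\ne\alpha'$, the two laws of $Z$ would differ by a scale factor. So would the two laws of $\zeta$, contrary to identifiability. By compactness, finitely many of the divided differences have no common zero, which gives the bound.
\end{proof}

\begin{lemma}\label{le:pilot}
Let Assumptions \ref{as:mix} and \ref{as:rates} hold and fix $L$. There are events $\mathcal P_n$, determined by the first half and the simulations, with $\inf_{\Theta_n}\mathbb P(\mathcal P_n)\to1$, such that the following hold uniformly over $\Theta_n$.
\begin{itemize}
\item[(i)] On $\mathcal P_n$, $\hat S=S$ and $\max_{k,l}|\bar\omega_{kl}-\omega_{kl}|\le2\lambda_n$.
\item[(ii)] On $\mathcal P_n$, $\lambda_n|\bar\alpha-\alpha|=o(n^{-1/2})$ and, for all levels in $\mathcal D_L$,
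\[
z_\tau(\alpha)^2/\tilde z_\tau(\bar\alpha)^2=1+\eta_\tau(\bar\alpha)(\alpha-\bar\alpha)+o(n^{-1/2}).
\]
\item[(iii)] On $\mathcal P_n$, the eigenvalues of $\check\Omega$ lie in $[c,C]$. Moreover
\[
\sup_{|x|=1}\E\big[\one_{\mathcal P_n}|(\check\Omega-\Omega)x|^2\big]\to0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Apply \eqref{eq:dkw} to the simulations and take a union bound over the $O(\sqrt n)$ grid points. The largest simulation error at the finitely many levels in use is $O_p(\sqrt{\log n/N})=o_p(n^{-1/2})$. The empirical ratios in Step 1 have error $O_p(n^{-1/2})$. Compare $\bar\alpha$ with the grid point nearest to $\alpha$ and use Lemma \ref{le:id}; this gives $\bar\alpha-\alpha=O_p(n^{-1/2})$. All these bounds are uniform.

We may thus require on $\mathcal P_n$ that the simulation errors be $o(n^{-1/2})$ and that $|\bar\alpha-\alpha|\le b_nn^{-1/2}$, where $b_n\to\infty$ as slowly as we wish. Choose $b_n$ so that $b_n\lambda_n\to0$ and $b_n=o(\sqrt n\lambda_n)$, and so that the Taylor remainder in (ii) is $o(n^{-1/2})$. The last requirement can be met because $\partial_\alpha z_\tau$ is uniformly continuous on $\mathcal A$. This proves (ii).

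On this event, $\tilde z_{3/4}(\bar\alpha)=z_{3/4}(\alpha)+o(\lambda_n)$. Apply \eqref{eq:dkw}, with $t$ a small constant multiple of $\lambda_n$, to the $O(m^2)$ directions of Step 2. We get $\max_{k,l}|\hat\Phi_{kl}-\omega_{kl}|\le\lambda_n/2$ outside an event of probability at most $Cm^2e^{-cn\lambda_n^2}$. This probability tends to zero if $C_0\ge4/c$, and we remove that event from $\mathcal P_n$. The SCAD rule returns zero exactly when $|\hat\Phi_{kl}|\le\lambda_n$, and it never moves its argument by more than $\lambda_n$ (Fan and Li, 2001, Section 2). This proves (i).

The eigenvalue bound in (iii) follows from (i) and the definition of $\check\Omega$. For the second claim, define $\hat\Lambda$ with $S$ in place of $\hat S$, which changes nothing on $\mathcal P_n$. The signs of $D_i$ have the law of the signs of $X$. Sheppard's formula gives $t_{kl}:=\E\hat t_{kl}=(2/\pi)\arcsin\Lambda_{kl}$. Therefore, on $S$,
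\[
\hat\Lambda_{kl}-\Lambda_{kl}=\theta_{kl}(\hat t_{kl}-t_{kl})+O\big((\hat t_{kl}-t_{kl})^2\big),
\]
with non--random $|\theta_{kl}|\le\pi/2$.

Let $S_k=\{l:(k,l)\in S\}$. In the $k$--th coordinate of $(\hat\Lambda-\Lambda)x$, the linear part has second moment at most
\[
\frac4n\,\E\Big(\sum_{l\in S_k}\theta_{kl}x_l\sgn X_l\Big)^2\le\frac Cn\sum_{l\in S_k}x_l^2,
\]
by Lemma \ref{le:dec} with $p=1$. The quadratic part has second moment at most $Cdn^{-2}\sum_{l\in S_k}x_l^2$. Each $l$ lies in at most $d$ of the sets $S_k$. Summing over $k$ and using \eqref{eq:d},
\[
\E|(\hat\Lambda-\Lambda)x|^2\le\delta_n^2|x|^2,\qquad \delta_n^2=Cd/n\to0 .
\]

It remains to account for the clipping of the eigenvalues. Partition $[K^{-2},K^2]$ into at most $C/\delta_n$ intervals of length at most $\delta_n$, and pick a point $s_i$ in each. Let $x=\sum_ix^{(i)}$ be the corresponding spectral decomposition with respect to $\Lambda$. Clipping moves every eigenvalue of $\hat\Lambda$ closer to $s_i$, or leaves it fixed, so
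\[
|(\check\Lambda-s_iI)x^{(i)}|\le|(\hat\Lambda-s_iI)x^{(i)}|.
\]
It follows that $\{\E|(\check\Lambda-\Lambda)x^{(i)}|^2\}^{1/2}\le3\delta_n|x^{(i)}|$. Summing over $i$ and applying Cauchy--Schwarz gives $\E|(\check\Lambda-\Lambda)x|^2\le C\delta_n|x|^2$.

Finally, with $D=\mathrm{diag}(\omega_{kk}^{1/2})$,
\[
\check\Omega-\Omega=\bar D\check\Lambda(\bar D-D)+\bar D(\check\Lambda-\Lambda)D+(\bar D-D)\Lambda D .
\]
On $\mathcal P_n$, the first and third terms have operator norm $O(\lambda_n)$. The middle term is controlled by the previous bound, applied to the non--random vector $Dx$. This proves (iii).
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. \emph{Ann. Statist.}, 1:135--141.

Avella-Medina, M., Battey, H. S., Fan, J., and Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. \emph{Biometrika}, 105:271--284.

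Bahadur, R. R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.}, 37:577--580.

Bernardi, M., Petrella, L., and Stolfi, P. (2017). The sparse multivariate method of simulated quantiles. arXiv:1710.03453.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

Chaudhuri, S., Drton, M., and Richardson, T. S. (2007). Estimation of a covariance matrix with zeros. \emph{Biometrika}, 94:199--216.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.}, 12:793--815.

Dominicy, Y., Ogata, H., and Veredas, D. (2013). Inference for vast dimensional elliptical distributions. \emph{Comput. Statist.}, 28:1853--1880.

Dominicy, Y. and Veredas, D. (2013). The method of simulated quantiles. \emph{J. Econometrics}, 172:235--247.

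El Karoui, N. (2009). Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. \emph{Ann. Appl. Probab.}, 19:2362--2405.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.}, 96:1348--1360.

Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

Gallant, A. R. and Long, J. R. (1997). Estimating stochastic differential equations efficiently by minimum chi-squared. \emph{Biometrika}, 84:125--141.

Gnanadesikan, R. and Kettenring, J. R. (1972). Robust estimates, residuals, and outlier detection with multiresponse data. \emph{Biometrics}, 28:81--124.

Goes, J., Lerman, G., and Nadler, B. (2020). Robust sparse covariance estimation by thresholding Tyler's M-estimator. \emph{Ann. Statist.}, 48:86--110.

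Gouri\'eroux, C., Monfort, A., and Renault, E. (1993). Indirect inference. \emph{J. Appl. Econometrics}, 8:S85--S118.

Grigoriev, P. G. and Molchanov, S. A. (2014). On decoupling of functions of normal vectors II. arXiv:1406.2520.

Hallin, M., Oja, H., and Paindaveine, D. (2006). Semiparametrically efficient rank-based inference for shape II. Optimal R-estimation of shape. \emph{Ann. Statist.}, 34:2757--2789.

Kanter, M. (1975). Stable densities under change of scale and total variation inequalities. \emph{Ann. Probab.}, 3:697--707.

Kong, L. and Mizera, I. (2012). Quantile tomography: using quantiles with multivariate data. \emph{Statist. Sinica}, 22:1589--1610.

Lam, C. and Fan, J. (2009). Sparsistency and rates of convergence in large covariance matrix estimation. \emph{Ann. Statist.}, 37:4254--4278.

Lombardi, M. J. and Veredas, D. (2009). Indirect estimation of elliptical stable distributions. \emph{Comput. Statist. Data Anal.}, 53:2309--2324.

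Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283.

McFadden, D. (1989). A method of simulated moments for estimation of discrete response models without numerical integration. \emph{Econometrica}, 57:995--1026.

Nickl, R. and P\"otscher, B. M. (2010). Efficient simulation-based minimum distance estimation and indirect inference. \emph{Math. Methods Statist.}, 19:327--364.

Ren, Z., Sun, T., Zhang, C.-H., and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.}, 43:991--1026.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.}, 14:1139--1151.

Stolfi, P., Bernardi, M., and Petrella, L. (2018). The sparse method of simulated quantiles: an application to portfolio optimization. \emph{Statist. Neerlandica}, doi:10.1111/stan.12141.

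\endgroup
\end{document}
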